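\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\TEL}{\operatorname{TEL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rrand}{R_{\mathrm{rand}}}
\newcommand{\Ex}{\mathbb E}

\title{The Latency--Rejection Trade-off in Fully Online\\
KV-Cache Scheduling, up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fully online KV-cache model of Jaillet et al., with output lengths known
on arrival, D'Ambrosio proved that the deterministic competitive ratio for
total end-to-end latency is $\Theta(n)$.  We determine how far randomization
and load shedding lower this barrier.  Allow the scheduler to reject
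$k\leq n/2$ of the $n$ requests, waiting or running, and charge each of them
until it is rejected.  The hindsight optimum serves every request, with the
same memory and speed.  Put $K=n/(k+1)$.  Up to a factor $O(\log 2K)$, the
optimal ratios at worst-case memory are
\[
  \min\{\sqrt n,K^{3/2}\}\ \text{ (randomized)},\qquad
  K+\min\{\sqrt n,K^{3/2}\}\ \text{ (deterministic)}.
\]
Here the scheduler may depend on $n$, and the adversary is oblivious.  Thus
randomization alone gives $O(\sqrt n\log n)$, and the first $n^{2/3}$
rejections do not improve its exponent.  A deterministic scheduler that does
not know $n$ and rejects an $\varepsilon$ fraction has ratio
$O(\varepsilon^{-3/2}\log(1/\varepsilon))$ at every memory, and the exponent
$3/2$ is optimal.  The schedulers solve offline subproblems exactly and are not
claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

An LLM server advances many requests in each iteration.  Every running request
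holds a KV cache that grows token by token, and all caches share one memory.
Starting a request therefore commits memory that later arrivals may need.

Jaillet et al.~\cite{Jaillet} modeled this problem with adversarial arrivals
and proved a deterministic lower bound of $\Omega(\sqrt n)$ for total
end-to-end latency.  D'Ambrosio~\cite{DAmbrosio} raised the bound to
$\Omega(n)$.  In the worst case, then, no deterministic scheduler has a better
order than one that serves a single request at a time.  His adversary waits for
a long request to start and then releases many short ones behind it.  It needs
the start time to be predictable, and it needs the long request to be
irrevocable.  A server can remove the first condition by randomizing, and the
second by occasionally dropping a request.

We determine what each remedy is worth, alone and in combination.  With $k$
rejections among $n$ requests, the optimal ratios are as follows, up to one
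logarithmic factor.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $0\leq k\leq\sqrt n$ & $\sqrt n\leq k\leq n^{2/3}$
 & $n^{2/3}\leq k\leq n/2$\\
\midrule
deterministic & $n/(k+1)$ & $\sqrt n$ & $(n/k)^{3/2}$\\
randomized & $\sqrt n$ & $\sqrt n$ & $(n/k)^{3/2}$\\
\bottomrule
\end{tabular}
\end{center}
The theorem of~\cite{DAmbrosio} is the deterministic case $k=0$.  Randomization
is worth about $\sqrt n$ rejections, after which the ratio stays on a plateau
until $k=n^{2/3}$.  Once $k$ is a fixed fraction of $n$, the ratio is bounded
independently of the number of requests, their sizes, and the memory.

Without spare memory or speed, a scheduler cannot afford a constant-factor loss
in packing efficiency.  Ours collect arrivals in windows and replay an optimal
schedule for each window after it closes.  Long windows make the replay lag
behind the arrivals.  Short windows cut through many requests, which must be
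served separately.  We measure both losses in one Euclidean norm, and balancing
them gives the exponent $3/2$.  The lower bound forces the same choice on every
scheduler.  It offers gaps in a stream of short requests, and reveals whether a
gap can hold a long request only after that request would have had to start.

\paragraph{Contribution and scope.}
The upper bounds hold at every memory and for arbitrary prompts.  The lower
bounds use one large memory, fixed before the scheduler is chosen.  As
in~\cite{DAmbrosio}, the ratios measure the cost of not knowing the future and
place no limit on computation.

\section{Model and competitive ratios}\label{sec:model}

We use the model of~\cite{Jaillet} in the notation of~\cite{DAmbrosio}.  The
memory is an integer $M\geq2$.  A request $q$ has an arrival round $a_q\geq0$
and positive integer prompt and output lengths $s_q,o_q$, with $s_q+o_q\leq M$.
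The scheduler learns these values in round $a_q$.  If $q$ starts in round
$b_q\geq a_q$, it is active for $o_q$ consecutive rounds, holds
$s_q+(t-b_q)+1$ memory in active round $t$, and completes at $C_q=b_q+o_q$.  In
each round the active requests may hold at most $M$ in total.  We say that $q$
\emph{finishes by round $t$} if $C_q\leq t+1$.

We add one action.  At the beginning of round $t$, after seeing its arrivals,
the scheduler may \emph{reject} waiting or running requests.  A rejected
request frees its memory, never returns, and has $C_q=t$.  This is the cost
convention of~\cite{LucarelliSPAA}.  Let $N(t)$ count the requests with
$a_q\leq t<C_q$, and let $m(t)$ count those with $a_q\leq t$.  The cost is
\[
  \TEL=\sum_q(C_q-a_q)=\sum_tN(t).
\]
The hindsight optimum $\OPT=\OPT(I)$ rejects nothing.  Deleting requests
preserves feasibility, so for disjoint $I,I'$,
\begin{equation}\label{eq:opt}
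  |I|\leq\sum_{q\in I}o_q\leq\OPT(I),\qquad
  \OPT(I)+\OPT(I')\leq\OPT(I\cup I').
\end{equation}

All schedulers are causal: decisions through round $t$ depend only on arrivals
through round $t$ and on private random bits.  Define
\[
  \Rrand(n,k)=\sup_M\ \inf_{\mathcal A}\ \sup_{|I|=n}
  \frac{\Ex\,\TEL(I;\mathcal A)}{\OPT(I)},
\]
where $\mathcal A$ ranges over randomized schedulers that reject at most $k$
requests.  The instance does not depend on the random bits.  Define
$\Rdet(n,k)$ likewise for deterministic schedulers.  In this order of
quantifiers $\mathcal A$ may depend on $n$, $k$, and $M$, and $\Rdet(n,0)$ is
the quantity studied in~\cite{DAmbrosio}.  Throughout, $\log$ is binary and
$y_+=\max\{y,0\}$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property.  Let
$n\geq2$ and $0\leq k\leq n/2$, and put $K=n/(k+1)$ and
$\Lambda=\min\{\sqrt n,K^{3/2}\}$.  Then
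\begin{align*}
  c\Lambda&\leq\Rrand(n,k)\leq C\Lambda\log(2K),\\
  c(K+\Lambda)&\leq\Rdet(n,k)\leq C(K+\Lambda)\log(2K).
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:eps}
For every $0<\varepsilon\leq1/2$ and every $M$, there is a deterministic
scheduler, independent of $n$, that rejects at most $\varepsilon m(t)$ requests
through each round $t$ and has ratio
$O(\varepsilon^{-3/2}\log(1/\varepsilon))$.  For some $M=M(\varepsilon)$, every
scheduler with this rejection guarantee, even a randomized one, has ratio
$\Omega(\varepsilon^{-3/2})$.  The implied constants are absolute.
\end{theorem}

\section{Windows, blocks, and the dispatcher}\label{sec:blocks}

\paragraph{Windows.}
A window opens in the first round $t_0$ that has an arrival and is later than
the closing round of the previous window, if any.  While it is open, let $J(t)$
be the set of requests arriving in $[t_0,t]$ and let $A(t)=|J(t)|$.  For a
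schedule $\sigma$ of $J(t)$ alone, without rejections, write $N_\sigma$ for its
function $N$.  Put
\[
  F(t)=\min_\sigma\sum_{r=t_0}^tN_\sigma(r),\qquad \Delta(t)=F(t)-F(t-1),
\]
with $A(t_0-1)=F(t_0-1)=0$, and fix a minimizer $\sigma_t$.  Restricting
$\sigma_t$ to $J(t-1)$ shows that its terms with $r<t$ sum to at least
$F(t-1)$.  Hence
\begin{equation}\label{eq:window}
  A(t)\leq F(t)\leq\OPT(J(t)),\qquad 0\leq N_{\sigma_t}(t)\leq\Delta(t).
\end{equation}
In particular, all but at most $\Delta(t)$ requests finish by round $t$ under
$\sigma_t$.  Sections~\ref{sec:sqrt} and~\ref{sec:three} use different rules
for closing a window.

\paragraph{Blocks.}
When a window closes in round $t$, its requests that are not rejected are
divided into \emph{blocks}, which are released in round $t$.  A block $B$ is a
nonempty set of requests with a \emph{plan}: a memory-feasible schedule of $B$
on $T_B$ consecutive rounds.  All its requests have arrived, so the plan can be
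executed at any time from round $t$ on.  We delete empty rounds from plans, so
the \emph{length} $T_B$ is at most the \emph{work} $w(B)=\sum_{q\in B}o_q$.
The blocks of a window form two families, its \emph{body} and its \emph{tail}.
The body always has total length at most $t-t_0+1$.

The \emph{class} $\theta_B$ is the largest number $2^i$, $i\in\mathbb Z$, not
exceeding $|B|/T_B$.  The letter $\theta$ always ranges over these powers of
two.  The \emph{profile} of a family of blocks is the function whose value at
$\theta$ is the total length of its blocks of class at least $\theta$.  For any
function $v\geq0$ on classes, put
\[
  \|v\|_1=\sum_\theta\theta v(\theta),\qquad
  \|v\|_2^2=\sum_\theta\theta v(\theta)^2.
\]
If $v$ is the profile of $B_1,B_2,\ldots$, listed in any order, then
\begin{equation}\label{eq:norms}
  \|v\|_1\leq2\sum_j|B_j|,\qquad
  \|v\|_2^2=2\sum_{i,j}T_{B_i}T_{B_j}\min\{\theta_{B_i},\theta_{B_j}\}
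  \leq4\sum_{i\leq j}|B_i|\,T_{B_j}.
\end{equation}

Let $\beta_t$ be the pointwise maximum of the profiles of the bodies released
through round $t$.  Let $z_t$ be the profile of all tail blocks released
through round $t$.  For $y<t$,
\begin{equation}\label{eq:supply}
  \text{body blocks of class $\geq\theta$ released in $(y,t]$ have total length
  at most $\beta_t(\theta)+t-y-1$.}
\end{equation}
Indeed, the first window closing in $(y,t]$ contributes at most
$\beta_t(\theta)$, and the others are disjoint intervals of $(y+1,t]$.

\paragraph{The dispatcher.}
Fix a parameter $L\geq2$.  A block is \emph{pending} from its release until its
whole plan has been executed.  In each round, after releases, the dispatcher
does the following.
\begin{enumerate}
\item Suppose the block $B$ executed in the previous round is pending.  Let $Q$
count its running requests, and let $U$ be the total size of the pending blocks
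of class above $\theta_B$.  If $U>LQ$, reject those $Q$ requests and suspend
$B$.  Otherwise keep $B$.
\item If no block is kept, select a pending block of highest class, if there is
one.  Break ties by a fixed order consistent with release times.
\item Execute the next round of that block's plan, omitting rejected requests.
\end{enumerate}
The result is feasible, because the active requests are always a subset of
those in one round of one plan, at their planned ages.  A \emph{stint} is the
interval of rounds in which a block is executed between one selection and the
following completion or suspension.  The blocks counted by $U$ were released
after the latest selection.  Each block therefore pays for at most one
suspension, and the dispatcher rejects at most $m(t)/L$ requests through round
$t$.

Let $\theta(t)$ be the class executed in round $t$, with $\theta(t)=0$ if the
dispatcher is idle.  Let $Q(t)$ count the active requests, and let $U(t)$ be
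the total size of the pending blocks of class above $\theta(t)$.  Then
$U(t)\leq LQ(t)$ and $\sum_tQ(t)\leq\OPT$.  At most $\OPT$ rounds are not idle.

For a stint $S=[r',r]$ of a block $B$ and a class $\theta>\theta_B$, let
$V(\theta)$ be the total length of the body blocks of class at least $\theta$
released in $(r',r]$.  Put $d_S(\theta)=(V(\theta)-\beta_r(\theta))_+$, and put
$d_S(\theta)=0$ for $\theta\leq\theta_B$.  This measures the delay that $B$
imposes on higher classes.

\begin{lemma}[Blocking]\label{lem:stint}
We have $d_S\leq T_B$ pointwise, $\|d_S\|_1\leq2L|B|$, and
$\|d_S\|_2^2\leq4Lw(B)$.
\end{lemma}

\begin{proof}
Let $0\leq i\leq r-r'$ and $\theta>\theta_B$.  By \eqref{eq:supply}, the body
blocks of class at least $\theta$ released in $(r',r-i]$ have total length at
least $(d_S(\theta)-i)_+$.  Taking $i=r-r'$ gives $d_S\leq r-r'\leq T_B$.
These blocks are pending in round $r-i$, so \eqref{eq:norms} gives
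\[
  \sum_\theta\theta\,(d_S(\theta)-i)_+\leq2U(r-i)\leq2LQ(r-i).
\]
The case $i=0$ is the second claim.  For the third, sum over $i$ and use
$\sum_{i\geq0}(d-i)_+\geq d^2/2$ and $\sum_{t\in S}Q(t)\leq w(B)$.
\end{proof}

Define the \emph{lag} $\lambda_t$ as the pointwise maximum of $\beta_t$ and all
$d_S$ for stints that end before round $t$.  Put
\[
  E_t(v)=\sum_{\theta\leq\theta(t)}\theta v(\theta).
\]
In the next lemma, bodies and stints enter through a maximum.  Only tails
accumulate.

\begin{lemma}[Backlog]\label{lem:backlog}
The blocks pending in round $t$ have total size at most
$LQ(t)+8E_t(\lambda_t)+8E_t(z_t)$.
\end{lemma}

\begin{proof}
Classes above $\theta(t)$ contribute $U(t)\leq LQ(t)$.  Fix
$\theta\leq\theta(t)$.  Let $r<t$ be the last round with $\theta(r)<\theta$,
regarding round $-1$ as idle.  If $r$ is idle, put $r'=r$.  Otherwise a stint
$[r',r]$ ends at $r$.  In both cases no block of class at least $\theta$ is
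pending in round $r'$.

Consider the blocks of class at least $\theta$ released after $r'$.  Body
blocks released in $(r',r]$ have total length at most $2\lambda_t(\theta)$, by
the definition of $d_S$.  Those released in $(r,t]$ have total length at most
$\lambda_t(\theta)+t-r-1$.  Tail blocks add at most $z_t(\theta)$.  The $t-r-1$
rounds strictly between $r$ and $t$ were spent on these blocks, so their
unexecuted length is at most $3\lambda_t(\theta)+z_t(\theta)$.

By the tie-breaking rule, at most one pending block of class $\theta$ is partly
executed.  Its length is at most $\lambda_t(\theta)+z_t(\theta)$.  Since
$|B|<2\theta_BT_B$, the pending blocks of class $\theta$ have total size at
most $8\theta(\lambda_t(\theta)+z_t(\theta))$.  Sum over $\theta$.
\end{proof}

\begin{lemma}[Draining]\label{lem:drain}
For every fixed $v\geq0$ and every $\delta>0$,
\begin{align}
  \sum_tE_t(v)&\leq\min\bigl\{\|v\|_1\OPT,\ 2n\sup v\bigr\},\label{eq:d1}\\
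  \sum_t\bigl(E_t(v)-\delta m(t)\bigr)_+&\leq\|v\|_2^2/\delta.\label{eq:d2}
\end{align}
Every stint of a one-request block satisfies $d_S\leq\psi$, where
$\psi(\theta)=\min\{\OPT,2L/\theta\}$, and
\begin{equation}\label{eq:single}
  \sum_t\bigl(E_t(\psi)-m(t)/L\bigr)_+=O(L\log L)\,\OPT.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_t(\theta)$ count the rounds $r\leq t$ with $\theta(r)\geq\theta$.  Then
$p_t\leq\OPT$ pointwise, and $\|p_t\|_1\leq2m(t)$ by \eqref{eq:norms}.  The
identity $\sum_tE_t(v)=\sum_\theta\theta v(\theta)p_\infty(\theta)$ gives
\eqref{eq:d1}.  The left side of \eqref{eq:d2} is at most
\[
  \sum_\theta\theta\sum_{t:\,\theta(t)\geq\theta}
  \Bigl(v(\theta)-\frac\delta2p_t(\theta)\Bigr)_+
  \leq\sum_\theta\theta\sum_{i\geq1}\Bigl(v(\theta)-\frac{\delta i}2\Bigr)_+
  \leq\frac{\|v\|_2^2}\delta.
\]
The bound $d_S\leq\psi$ follows from Lemma~\ref{lem:stint}.  The part of $\psi$
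on $\theta\leq L^2/\OPT$ has $1$-norm $O(L\log L)$: classes up to $1/\OPT$
contribute at most $2$ together, and each other class contributes at most $2L$.
The remaining part has squared $2$-norm at most $8\,\OPT$.  Apply \eqref{eq:d1}
to the first part and \eqref{eq:d2}, with $\delta=1/L$, to the second.
\end{proof}

\section{The square-root upper bounds}\label{sec:sqrt}

Let $\Gamma(t)$ be the hindsight optimum of all requests arriving through round
$t$.  Close a window in the first round $t$ with
\[
  \Delta(t)\leq\sqrt n\,F(t)/\Gamma(t).
\]
The requests that finish by round $t$ under $\sigma_t$, if any, form one body
block, with its plan taken from $\sigma_t$.  Every other request is a
one-request tail block.

\begin{lemma}[Short windows]\label{lem:short}
Every window spans at most $D=(3+\ln n)\OPT/\sqrt n$ rounds.  For every $y>0$,
the windows that close with $y<\Gamma\leq ny$ have at most $\sqrt n(1+\ln n)$
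tail requests in total.
\end{lemma}

\begin{proof}
Put $T=\OPT/\sqrt n\geq1$.  If the window stays open in round $t$, then
$\Delta(t)>F(t)/T$.  Hence $\Delta(t)\geq1$ and $F(t)\geq e^{1/T}F(t-1)$.
After $\lceil T\rceil$ such rounds, $F\geq T$.  Since $F\leq T\sqrt n$, at most
$T\ln\sqrt n$ more can follow.  Adding the closing round proves the first
claim.

Suppose $\Gamma$ grows from $\Gamma'$ to $\Gamma''$ during a window.  By
\eqref{eq:opt} and \eqref{eq:window}, its tail has at most
$\sqrt n(\Gamma''-\Gamma')/\Gamma''$ requests.  Bound this by $\sqrt n$ for the
first window under consideration, and by $\sqrt n\ln(\Gamma''/\Gamma')$ for the
others.  The logarithms telescope to at most $\ln n$.
\end{proof}

Call a window \emph{early} if it closes with $\Gamma\leq\OPT/n$.  By
\eqref{eq:opt}, all early windows together have work at most $\OPT/n$.

\begin{lemma}[Deterministic scheduler]\label{lem:det}
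$\Rdet(n,k)=O((K+\sqrt n)\log n)$.
\end{lemma}

\begin{proof}
Run the dispatcher with $L=2K+\sqrt n$.  It rejects at most $n/L<k+1$ requests.
Waiting in open windows costs at most $nD$.  For the remaining cost, sum
Lemma~\ref{lem:backlog} over $t$.  Its first term contributes at most
$L\,\OPT$.

Bodies have length at most $D$, so Lemmas~\ref{lem:stint} and~\ref{lem:drain}
give $\lambda_t\leq D+\psi$.  At most $\OPT$ rounds have $E_t(\psi)>0$.  Thus
\eqref{eq:d1} and \eqref{eq:single} give
\[
  \sum_tE_t(\lambda_t)\leq2nD+(n/L)\,\OPT+O(L\log L)\,\OPT.
\]
The tails of early windows have profile at most $\OPT/n$ pointwise.  By
Lemma~\ref{lem:short}, the profile of all other tails has $1$-norm at most
$2\sqrt n(1+\ln n)$.  So \eqref{eq:d1} gives
$\sum_tE_t(z_t)=O(\sqrt n\log n)\,\OPT$.
\end{proof}

The randomized scheduler starts tail requests at unpredictable idle times.
This device is adapted from the single-machine algorithm of Geng et
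al.~\cite{Geng}.

\begin{lemma}[Randomized scheduler]\label{lem:rand}
$\Rrand(n,0)=O(\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Keep the same windows, but replace the dispatcher by a first-in-first-out queue
whose entries are executed without interruption.  A body enters the queue when
it is released.  When $\Gamma$ first reaches $n$ times its value at the closing
of a window, each tail request $q$ of that window receives an entry of length
$o_q$, its \emph{reservation}.  The reservation runs $q$ if $q$ has not yet
started, and otherwise leaves its rounds empty.

A round is \emph{free} if all entries released through that round are already
complete and no request is still running.  In a free round, each unstarted tail
request $q$ flips a coin with success probability $1/(\sqrt n\,o_q)$.  If some
succeed, one of them starts and runs alone to completion while the queue waits.

The release times and lengths of the entries do not depend on the coins.  Let
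the \emph{base run} be the execution in which all coins fail.  Only early
windows receive reservations, so the entries released in any $[r,t]$ have total
length at most $t-r+D+\OPT/n$.  Taking $r$ to be the start of a busy period
shows that the base run completes each entry within $D+\OPT/n$ of its release.

Fix an entry $X$ with base start $y_X$, and suppose it actually starts later.
Let $y$ be the last free round before its actual start.  Such a round exists,
and some tail request $q$ starts in it.  Otherwise the queue would have been
served continuously from an empty state, and $X$ would not be late.  Note that
$X$ is released after $y$.  No entry completes earlier than in the base run, so
$y$ is idle in the base run too.

Let $W$ be the total length of the entries released after $y$ and ahead of $X$.
Then $X$ starts at $y+o_q+W$, whereas $y_X=y+W+\iota$, where $\iota$ counts the
base-idle rounds in $[y,y_X)$.  So the delay is at most $o_q$, and $y$ is one
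of the last $o_q$ base-idle rounds before $y_X$.  This set of rounds does not
depend on the coins, and $q$ starts in it with probability at most $1/\sqrt n$.
The expected delay of $X$ is therefore at most
$\sum_qo_q/\sqrt n\leq\OPT/\sqrt n$.

It follows that the time requests spend in open windows, or after their entries
are released, has expectation at most $n(2D+\OPT/n+\OPT/\sqrt n)$.  It remains
to count the time spent by tail requests without a reservation.  By
Lemma~\ref{lem:short}, there are at most $\sqrt n(1+\ln n)$ of them at any
time.  At most $2\,\OPT$ rounds are occupied by an entry or a running request,
so these rounds cost $O(\sqrt n\log n)\,\OPT$.  In any other round, all coins
fail.  In each free round in which all its competitors fail, $q$ starts with
probability $1/(\sqrt n\,o_q)$.  Hence $q$ waits through at most
$\sqrt n\,o_q$ unoccupied rounds in expectation.  These terms sum to at most
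$\sqrt n\,\OPT$.
\end{proof}

\section{The three-halves upper bound}\label{sec:three}

Let $L\geq4$ be a power of four and put $h=\sqrt L$.  We first build a
\emph{core scheduler} whose cost is small once $O(m(t)/L)$ requests are
disregarded in each round.  A reset rule will then remove this allowance.

The \emph{level} of round $t$ is $\ell(t)=\lfloor\log m(t)\rfloor$.  Each level
$\ell$ has a counter $G_\ell$, initially zero.  In each round $t$ of an open
window, apply the following rules.
\begin{enumerate}
\item[(a)] If $F(t)>G_{\ell(t)}/h$, close the window, put $e=t-1$, and add
$g=\OPT(J(t))$ to $G_{\ell(t)}$.  The tail consists of the arrivals of round
$t$ and the requests that do not finish by round $e$ under $\sigma_e$.
\item[(b)] Otherwise, if $A(t)\geq L\Delta(t)$, close the window, put $e=t$,
and reject the requests that do not finish by round $e$ under $\sigma_e$.  The
tail is empty.
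\end{enumerate}
If $e<t_0$, the whole window is tail.  A window that stays open has
$\Delta(t)\geq1$, so every window closes.  Rule (b) rejects at most $A(t)/L$
requests.  Since it failed before the closing round $t$, waiting in the window
costs
\begin{equation}\label{eq:wait}
  \sum_{r=t_0}^{t-1}A(r)\leq LF(t-1)\leq L\,\OPT(J(t)).
\end{equation}

\paragraph{Forming the body.}
Write $\sigma=\sigma_e$, and let $X(r)$ count the requests with $a_q<r<C_q$
under $\sigma$.  Partition $[t_0,e]$ into intervals from right to left.  Given
a right end $y$, choose as left end the largest $r\in[t_0,y]$ with
\[
  A(y)-A(r-1)\geq LX(r).
\]
The choice $r=t_0$ always qualifies.  The requests that arrive in an interval
and finish by its last round under $\sigma$ form a body block, with its plan
taken from $\sigma$.  Reject the other requests that finish by round $e$.  Each
is counted by $X(r)$ at some left end $r$, so there are at most $A(e)/L$ of
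them.  The body and its blocks have level $\ell(e)$.

\paragraph{Forming the tail.}
Under rule (a), let $G$ be the updated counter and put $\gamma=G/h$.  Let $\pi$
be a hindsight optimum for $J(t)$.  For a tail request put
$f_q=\max\{t-a_q,\,C_q^\pi-a_q\}\geq o_q$.  Group $i\geq0$ consists of the
$n_i$ tail requests with $2^{i-1}<f_q\leq2^i$.  Split it into as few blocks as
possible of size at most $\max\{1,\lfloor\gamma/2^i\rfloor\}$, with plans taken
from $\pi$.  These blocks have level $\ell(t)$.

The core scheduler passes all blocks to the dispatcher.  Altogether it rejects
at most $3m(t)/L$ requests through round $t$.  From now on $G_\ell$ denotes the
final value of the counter, so $\sum_\ell G_\ell\leq\OPT$ by \eqref{eq:opt}.
The blocks of level at most $\ell$ contain fewer than $2^{\ell+1}$ requests in
total, and every block released through round $t$ has level at most $\ell(t)$.

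\begin{lemma}[Balance]\label{lem:balance}
For every level $\ell$:
\begin{enumerate}
\item[(i)] a block of level $\ell$ with more than one request has work at most
$G_\ell/h$;
\item[(ii)] the profile $v$ of a body of level $\ell$ satisfies
$\|v\|_2^2\leq12(L/h)G_\ell$;
\item[(iii)] the profile $z^\ell$ of all tail blocks of level $\ell$ satisfies
$\|z^\ell\|_2^2\leq2560\,hG_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a body of level $\ell$.  Rule (a) did not apply in round $e$, so
$F(e)\leq G_\ell/h$.  The whole latency of each body request under $\sigma$ is
counted in $F(e)$, so the body has work at most $F(e)$.  A tail block with more
than one request has work at most $\gamma$.  This proves (i).

Let $r$ lie in an interval with right end $y$.  If $r<y$, then $r+1$ did not
qualify as its left end, so $A(y)-A(r)<LX(r+1)\leq LN_\sigma(r)$.  Thus
$A(y)\leq A(r)+LN_\sigma(r)$ throughout the interval.  List the blocks
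chronologically.  The blocks up to and including this interval contain at most
$A(y)$ requests, and its own block is no longer than the interval.  By
\eqref{eq:norms},
\[
  \|v\|_2^2\leq4\sum_{r=t_0}^e\bigl(A(r)+LN_\sigma(r)\bigr)
  \leq4(2L+1)F(e)\leq12LF(e).
\]
Here we used $A(r)<L\Delta(r)$ for $r<e$ and $A(e)\leq F(e)$.  This proves (ii).

Now consider one tail.  From $g\geq F(t)>(G-g)/h$ we get $g\geq\gamma/2$.  Each
tail request contributes $t-a_q$ to $F(t-1)\leq g$.  Hence $\sum_qf_q\leq2g$
and $\sum_in_i2^i\leq4g$.  Under $\pi$, group $i$ runs inside $[t-2^i,t+2^i)$,
so its blocks have length at most $2^{i+1}$.  Their number is at most
$1+2n_i2^i/\gamma\leq10g/\gamma$.  List the blocks by decreasing $i$.  By
\eqref{eq:norms}, the profile $v$ of this tail satisfies
\[
  \|v\|_2^2\leq4\sum_in_i\,\frac{10g}\gamma\,2^{i+2}\leq\frac{640\,hg^2}G,
  \qquad\text{so}\qquad
  \|v\|_2\leq2\sqrt{640h}\,\bigl(\sqrt G-\sqrt{G-g}\bigr).
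\]
The last expression telescopes over the tails of level $\ell$.  The triangle
inequality proves (iii).
\end{proof}

The choice $h=\sqrt L$ gives (ii) and (iii) the same order.

\begin{lemma}[Excess cost]\label{lem:core}
On every instance, the core scheduler satisfies
\[
  \sum_t\bigl(N(t)-120\,m(t)/L\bigr)_+=O(L^{3/2}\log L)\,\OPT.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:wait}, open windows cost at most $L\,\OPT$, and so does the first
term of Lemma~\ref{lem:backlog}.  Since $8(5+10)=120$, it suffices to prove the
stated bound for the sums of $(E_t(z_t)-5m(t)/L)_+$ and
$(E_t(\lambda_t)-10m(t)/L)_+$.

\emph{Tails.}  We have $z_t\leq\sum_{\ell\leq\ell(t)}z^\ell$.  The levels
$\ell\leq\ell(t)-\log L$ have total $1$-norm at most $4m(t)/L$, and at most
$\log L$ other levels occur.  Therefore
\[
  \bigl(E_t(z_t)-5m(t)/L\bigr)_+
  \leq\sum_\ell\Bigl(E_t(z^\ell)-\frac{m(t)}{L\log L}\Bigr)_+.
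\]
By \eqref{eq:d2} and Lemma~\ref{lem:balance}(iii), the sum over $t$ is
$O(hL\log L)\,\OPT$.

\emph{Lag.}  Put $\Phi_\ell=12hG_\ell$.  Let $v$ be the profile of a body of
level $\ell$, or the function $d_S$ for a block of level $\ell$ with more than
one request.  By \eqref{eq:norms} and Lemmas~\ref{lem:stint}
and~\ref{lem:balance}, $\|v\|_2^2\leq\Phi_\ell$ and
$\|v\|_1\leq2^{\ell+2}L$.  Hence
\[
  v(\theta)\leq\varphi_\ell(\theta)
  \coloneqq\min\bigl\{\sqrt{\Phi_\ell/\theta},\ 2^{\ell+2}L/\theta\bigr\}.
\]
Let $\varphi_\ell^-$ be the part of $\varphi_\ell$ on the classes with
$\sqrt{\Phi_\ell\theta}\leq2^\ell/L$, and let $\varphi_\ell^+$ be the rest.  A
geometric sum gives $\|\varphi_\ell^-\|_1\leq4\cdot2^\ell/L$.  At most
$4\log L+4$ classes satisfy
$2^\ell/L<\sqrt{\Phi_\ell\theta}\leq2^{\ell+2}L$.  Every class has
$\theta\varphi_\ell(\theta)^2\leq\Phi_\ell$, and above this range the quantity
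halves at each step.  Thus
$\|\varphi_\ell^+\|_2^2\leq(4\log L+6)\Phi_\ell$.

Put $\varphi^+=\max_\ell\varphi_\ell^+$.  Then
\[
  \|\varphi^+\|_2^2\leq\sum_\ell\|\varphi_\ell^+\|_2^2=O(h\log L)\,\OPT,
  \qquad
  \lambda_t\leq\psi+\varphi^++\sum_{\ell\leq\ell(t)}\varphi_\ell^-.
\]
The last sum has $1$-norm at most $8m(t)/L$.  Apply \eqref{eq:single} to $\psi$
and \eqref{eq:d2}, with $\delta=1/L$, to $\varphi^+$.  The total is
$O(hL\log L)\,\OPT$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}
and~\ref{thm:eps}]
Let $L$ be the least power of four with $L\geq243/\varepsilon$.  Run a copy of
the core scheduler, with $m$ and $N$ counting only the requests given to that
copy.  In the first round $t$ in which $m(t)\geq1$ and the copy would have
$N(t)\leq240\,m(t)/L$, reject all its remaining requests.  Give later arrivals
to a fresh copy, and continue in the same way.

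At all times, each copy has rejected at most a $243/L\leq\varepsilon$ fraction
of its arrivals.  In every round before its reset,
$N(t)\leq2(N(t)-120\,m(t)/L)$.  Apply Lemma~\ref{lem:core} to the set $I'$ of
requests that the copy receives.  Its cost is $O(L^{3/2}\log L)\,\OPT(I')$.
These sets are disjoint, so \eqref{eq:opt} gives the upper bound in
Theorem~\ref{thm:eps}.

For Theorem~\ref{thm:main}, suppose first that $K^{3/2}\leq\sqrt n$.  Take
$\varepsilon=1/(2K)$, so that $\varepsilon n<k+1$.  Otherwise
$\log n\leq3\log K$, and Lemmas~\ref{lem:det} and~\ref{lem:rand} apply.
\end{proof}

\section{The repeated wide-short lower bound}\label{sec:lowerdet}

Both lower bounds concatenate stages on increasing time scales.  We may end an
instance after any stage and \emph{pad} it to $n$ requests with arrivals having
$s_q=o_q=1$, one per round.  Padding adds at most $n$ to the optimum.  By
causality, it does not affect earlier decisions.  The first bound repeats the
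adversary of~\cite{DAmbrosio} until the rejections run out.

\begin{lemma}\label{lem:lowerdet}
$\Rdet(n,k)\geq K/12$.
\end{lemma}

\begin{proof}
Put $r=\lfloor K\rfloor$, $P_i=2^in^2$, and $M=2P_{k+1}$.  Stage requests have
prompt $M/2$, so no two can overlap.  Stage $i\in\{1,\ldots,k+1\}$ lasts
$(r+3)P_i$ rounds, and we measure time from its beginning.  A request of output
$P_i$ arrives at time $0$.  If it starts at a time $b<rP_i$, then $r-1$
one-token requests arrive at $b+1$.  All stages together contain at most $n$
requests.

If $b+1\geq P_i$, a hindsight schedule runs the long request first.  Otherwise
it runs the short requests first.  Either way it finishes within the stage, at
cost at most $2P_i+r+r^2\leq3P_i$.

During some stage $i$ the scheduler rejects nothing.  End the instance there
and pad it.  Either the long request waits $rP_i$ rounds, or all $r$ requests
of the stage have latency at least $P_i$.  Meanwhile
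$\OPT\leq3\sum_{j\leq i}P_j+n\leq6P_i$.  The ratio is at least
$r/6\geq K/12$.
\end{proof}

\section{The decoy lower bound}\label{sec:lowerrand}

Fix an integer $x\geq48$ and put $\kappa=x^2$.  Let $P$ bound all output
lengths used below, and set
\[
  s=(\kappa+1)P,\qquad M=(2\kappa+2)s.
\]
\emph{Narrow}, \emph{wide}, and \emph{full} requests have prompts $s$,
$(\kappa+1)s$, and $(2\kappa+1)s$, respectively.  A full request must run
alone, and two wide requests cannot overlap.  A wide request fits with $\kappa$
narrow ones, but not with more.  At most $3\kappa$ narrow requests are ever
active together.

A stage has an even scale $\tau$.  Put $u=\kappa^2\tau$ and $H=5xu$, and
measure time from the beginning of the stage.  The interval $[0,H)$ consists of
$x$ \emph{trials}, each made of five \emph{segments} of $u$ rounds.  At the
beginning of each trial, $\kappa$ narrow requests of output $2u$ arrive.  At
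every multiple of $\tau$ in $[0,H)$, one \emph{stream} request of output $\tau$
arrives.  An independent fair coin for each trial makes the stream requests of
its segments wide (W) or full (F):
\[
  \text{heads: W\,W\,F\,F\,F},\qquad\qquad\text{tails: W\,F\,W\,W\,F}.
\]
In a tails trial the first segment is a decoy, too short for a narrow request.

From time $H$, the stage has one of two endings.  The \emph{dense} ending has
$\kappa^3$ full requests of output $\tau$, one every $\tau$ rounds, and lasts
$\kappa u$ rounds.  The \emph{sparse} ending has $x\kappa^2$ full requests of
output $\kappa\tau$, one every $\kappa\tau$ rounds, and lasts $x\kappa u$
rounds.  The number $\nu$ of requests in the stage is at most $7\kappa^3$ in
the first case and at most $7x\kappa^2$ in the second.

A hindsight schedule starts every wide or full request on arrival, and runs the
narrow requests of each trial during its W\,W pair.  It finishes within the
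stage, at cost at most
\begin{equation}\label{eq:stageopt}
  H+x\kappa u+4x\kappa u\leq10x\kappa u.
\end{equation}

\begin{lemma}[Forced choice]\label{lem:decoy}
Fix a randomized scheduler and a random history before the stage, independent
of the stage's coins.  Let $\rho$ count the requests of the stage rejected
during it.  For one of the two endings, either the expected cost incurred
during the stage is at least $\kappa^3u/256$, or
$\Ex\rho\geq\nu/(2000\kappa)$.
\end{lemma}

\begin{proof}
We consider only requests of this stage.  Let $Z(y)$ count the rounds of
$[0,y)$ in which no stream request is active.  At a segment boundary $y$, the
stream requests that arrived before $y$ have exactly $Z(y)$ unprocessed tokens,
including those of rejected requests.  Let $\mathcal E$ be the event
$Z(H)\leq u/4$.  Its probability does not depend on the ending.

\emph{Case 1: $\Pr(\mathcal E)\leq15/16$.}  Choose the dense ending.  If
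$\mathcal E$ fails, then in every round of the ending the arrived requests of
output $\tau$ have more than $u/4$ unprocessed tokens.  So more than
$\kappa^2/4$ of them are incomplete.  If also $\rho\leq\kappa^2/8$, the ending
costs at least $\kappa^3u/8$.  Either both events hold with probability at
least $1/32$, which gives the first alternative, or
$\Pr(\rho>\kappa^2/8)\geq1/32$.  In the latter case
$\Ex\rho\geq\kappa^2/256\geq\nu/(2000\kappa)$.

\emph{Case 2: $\Pr(\mathcal E)>15/16$.}  Choose the sparse ending.  Suppose
that $\mathcal E$ holds, and consider an F segment $[y,y+u)$.  When a narrow
request is active in it, either no stream request is active or a wide request
that arrived before $y$ is active.  There are at most
$(Z(y+u)-Z(y))+Z(y)\leq u/4$ such rounds.

Thus the run of a narrow request completed by time $H$ contains no whole F
segment, and has at most $u/4$ rounds of type F at each end.  Its other rounds,
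at least $3u/2$ in number, lie in a single W\,W pair.  In particular the run
covers the middle $u$ rounds of that pair.  A stream request is active in one
of those rounds, so each pair serves at most $\kappa$ such requests.

Let $X_i$ be the number of narrow requests active in the last round of the
first segment of trial $i$, capped at $\kappa$.  By causality, $X_i$ is
independent of coin $i$.  On $\mathcal E$, a heads trial serves at most $X_i$
narrow requests.  A tails trial serves at most $\kappa$, and those counted by
$X_i$ are rejected during it, because they are active in a decoy.  Let $Y$
count the narrow requests completed by time $H$.  On every outcome,
\[
  Y-\rho\leq\sum_{i\text{ heads}}X_i+\sum_{i\text{ tails}}(\kappa-X_i)
  +x\kappa\,\mathbf 1[\mathcal E\text{ fails}].
\]
Each trial contributes $\kappa/2$ in expectation, so
$\Ex Y\leq\Ex\rho+9x\kappa/16$.  The number $Y'$ of narrow requests not started
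before $H$ is at least $x\kappa-Y-\rho-3\kappa$.  Since $x\geq48$,
\[
  \Ex Y'\geq3x\kappa/8-2\,\Ex\rho.
\]

Give each of these narrow requests the value $2u/(3\kappa)=2\kappa\tau/3$, and
each request of the ending the value $\kappa\tau$.  Spread each value evenly
over the request's tokens.  At most one unit of value is processed per round,
while the ending supplies at least $y-H$ units by its round $y$.  So in every
round of the ending, the incomplete requests have value at least
$2\kappa\tau Y'/3$.  No request has value above $\kappa\tau$, so at least
$2Y'/3-\rho$ requests are present.  The expected cost is therefore at least
\[
  x\kappa u\,\bigl(x\kappa/4-\tfrac73\,\Ex\rho\bigr).
\]
If $\Ex\rho<x\kappa/256$, this exceeds $\kappa^3u/8$.  Otherwise
$\Ex\rho\geq\nu/(2000\kappa)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:eps}]
Let $x$ be the largest integer with
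\[
  \kappa=x^2\leq\min\{(n/14)^{1/3},\ K/4000\}.
\]
If $x<48$, then $\Lambda=O(1)$, and an instance consisting only of padding
gives ratio at least $(n-k)/n\geq1/2$.  Otherwise $x^3=\Omega(\Lambda)$.  Give
stage $i\geq1$ the scale $\tau_i=2^in$, and put $u_i=\kappa^2\tau_i$.  There
will be at most $n$ stages, so we may take $P=2\kappa^22^nn$.  This fixes $M$.

Now fix a scheduler.  Append stages with independent coins, choosing each
ending by Lemma~\ref{lem:decoy}, until at least $n/2$ requests have been used.
The choices depend only on the scheduler's distribution, not on any random
outcome.  A stage has at most $7\kappa^3\leq n/2$ requests, so at most $n$ are
used.  If every stage satisfied the second alternative, the expected number of
rejections would be at least $n/(4000\kappa)\geq k+1$.  Hence some stage $i$
satisfies the first.  End the instance there and pad it.  By
\eqref{eq:stageopt}, every outcome of the stage coins has
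$\OPT\leq20x\kappa u_i+n\leq21x\kappa u_i$.  By averaging, some fixed outcome
has ratio at least
\[
  \frac{\kappa^3u_i/256}{21x\kappa u_i}=\frac{x^3}{5376}.
\]
So $\Rdet(n,k)\geq\Rrand(n,k)=\Omega(\Lambda)$.  Together with
Lemma~\ref{lem:lowerdet}, this proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:eps}, take $n=\lceil\varepsilon^{-3}\rceil$ and
$k=\lfloor\varepsilon n\rfloor$.  Then $K\geq1/(2\varepsilon)$, so
$\Lambda=\Omega(\varepsilon^{-3/2})$.
\end{proof}

\section{Related work and scope}\label{sec:related}

The nearest results are the deterministic bounds of Jaillet et
al.~\cite{Jaillet} and D'Ambrosio~\cite{DAmbrosio}, both for $k=0$.  Constant
factors under the same memory constraint are known when all requests are
present initially~\cite{Kong,Wang}.  They are also known for total completion
time with online arrivals and restarts~\cite{Feng}.  As explained
in~\cite{DAmbrosio}, a completion-time guarantee does not bound the latency
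ratio.

On a single nonpreemptive machine, Epstein and van Stee~\cite{Epstein} proved a
randomized lower bound of $\Omega(\sqrt n)$ for total flow time.  Geng, Sun,
Yang, and Zhang~\cite{Geng} matched it, extended the result to identical
machines, and showed that a sublinear ratio on one machine requires knowledge
of $n$.  They serve small jobs greedily and analyze them by volume.  In
Lemma~\ref{lem:rand}, replayed windows take over that role, since volume does
not determine which KV caches fit together.

Choudhury, Das, Garg, and Kumar~\cite{Choudhury} introduced the model in which
an online scheduler may reject a small fraction of the jobs.  For nonpreemptive
total flow time on unrelated machines, Lucarelli et al.~\cite{LucarelliSPAA}
obtained ratio $O(\varepsilon^{-2})$.  Weighted versions appear
in~\cite{Gupta,LucarelliWeighted}.  In those papers a machine runs one job at a
time.  Step~1 of our dispatcher is a block version of the interruption rule
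in~\cite{LucarelliSPAA,LucarelliESA}, combined with the usual
highest-density-first order.  Executing offline solutions batch by batch goes
back to Shmoys, Wein, and Williamson~\cite{Shmoys}.  Keeping a backlog alive
with a saturating stream is a standard lower-bound technique for flow time;
see Leonardi and Raz~\cite{Leonardi}.

The upper bounds use the memory constraint only through its closure properties.
A single request is feasible, and feasibility survives deleting or truncating
requests, shifting a plan, removing its empty rounds, and concatenating plans.
The same proofs therefore allow additional batch-size limits, other
cache-growth functions, and several GPUs of equal speed, with each plan
recording the GPU of each request.

Theorem~\ref{thm:main} leaves a gap of $O(\log 2K)$, which~\cite{DAmbrosio}
closes for deterministic schedulers at $k=0$.  Our hard instances use large
prompts and a memory that can be exponential in $n$, so they do not settle the
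trade-off at every fixed $M$.  We also do not address polynomial-time
schedulers or unknown output lengths.  The proofs have not been
machine-checked.

\end{document}
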